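# What Warm Starts Save in Branch-and-Bound: Tight Amortized Complexity for Certifying Optimal $k$-sparse GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient evaluations are needed to process a branch-and-bound (BnB) tree for a $k$-sparse generalized linear model (GLM) with perspective relaxations. Warm starts are a main reason for using first-order methods inside BnB, yet their convergence guarantees treat one node at a time. Let $\kappa=LM^2/\epsilon$, where $L$ is the smoothness constant, $M$ the box parameter and $\epsilon$ the pruning tolerance. A single node costs about $\sqrt{k\kappa}$ evaluations. We show that an adaptively chosen branch with $h$ nodes costs
$$\min\{\sqrt{hk\kappa},\ k\kappa^{3/4}\},$$
up to logarithmic factors. Acceleration therefore survives branches of any depth, with exponent $3/4$ in place of $1/2$. Our method returns safe lower bounds and needs no growth condition. We extend the bound to whole trees and prove a matching lower bound for deterministic first-order methods. It shows that, in the worst case, work can be shared along a branch but not between branches.

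## 1 Introduction

Optimality of a sparse GLM is usually certified by BnB, with a perspective relaxation at each node. Liu, Lodi and Shafiee [1] solve these relaxations by proximal gradient methods whose cost is dominated by matrix–vector products. Their implementation initializes each node from its parent. It stops once a primal value or a dual bound settles whether to branch or to prune.

The benefit of this initialization is not obvious. Fixing one variable can move the relaxed solution across the whole domain, and it invalidates the momentum of an accelerated method. A node-by-node analysis thus charges a full solve to every node. This leads to the following question.

> **Central Research Question.** *How many gradient evaluations does an entire BnB tree require, and how much of this work can be passed from a node to its descendants?*

We settle this question up to logarithmic factors.

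- ⋄ *Square-Root Law:* With a one-line change to the warm start, FISTA processes a branch of $h$ nodes for the price of about $\sqrt h$ solves (Proposition 3.1).
- ⋄ *Depth-Independent Acceleration:* An entropic method processes a branch of any depth with $\widetilde O(k\kappa^{3/4})$ evaluations. A tree with $N$ nodes and $B$ leaves costs $\widetilde O(\min\{\sqrt{NBk\kappa},\,Bk\kappa^{3/4}\})$ (Theorem 3.5).
- ⋄ *Matching Lower Bound:* No deterministic first-order method improves the dependence on $N$, $B$, $k$ or $\kappa$, whatever the ridge parameter (Theorem 4.1).

***Relation to Liu, Lodi and Shafiee [1].*** We adopt their relaxation, conjugate formula and early-termination rules. Their rate concerns a single node and depends on geometric constants of that node. We bound the sum over nodes and use no such constants.

### 1.1 Related Works

**First-order Methods in BnB.** First-order node solvers are developed in [1–5], and warm starts are standard in this line of work. Shoja et al. [6] certify the complexity of warm-started BnB for given parametric problems. We know of no earlier amortized oracle bound for BnB, upper or lower.

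**Acceleration and Level Methods.** Our inner iteration is the accelerated Bregman scheme of [7, 8], and averaging tangents into a certificate goes back to Nesterov [9]. Level methods [10, 11] work in stages that shrink the gap to a lower bound, and they control the distance to a sublevel set. We carry this control across changes of the feasible set.

**Decremental Algorithms.** The closest ideas come from matching under edge deletions [12–14]. These algorithms keep a spread-out solution, recompute it only after enough mass is deleted, and count recomputations with an entropy-type potential. We borrow that strategy. Paying for a full solve at each recomputation would give exponent $1$ in $\kappa$, the same as an unaccelerated method. We reach $3/4$ by charging the *squared length* of each recomputation to the same potential.

**Oracle Lower Bounds.** We use resisting oracles [15] and the local smoothing of Guzmán and Nemirovski [16]. The new ingredient is a hard subproblem that stays invisible until a particular pattern of variables has been fixed.

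## 2 Preliminaries and Problem Formulation

### 2.1 Notation

Let $\mathcal Z=\{z\in[0,1]^p:\mathbf 1^\top z\le k\}$. The $k$-support norm [17] is given by $\|d\|_{(k)}^2=\min_{z\in\mathcal Z}\sum_jd_j^2/z_j$, with $0/0=0$. It satisfies
$$\|d\|_2\le\|d\|_{(k)}\le\|d\|_1\le\sqrt k\,\|d\|_{(k)}.\tag{1}$$
The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Perspective Relaxations and Safe Lower Bounds

Write $f(\beta)=F(X\beta)$ for a convex differentiable loss. A node $\mathcal N$ fixes $z_j=0$ on $\mathcal J_0$ and $z_j=1$ on $\mathcal J_1$, with $|\mathcal J_1|\le k$, and leaves the indices in $\mathcal J_f$ free. Let $\mathcal D_{\mathcal N}$ be the set of pairs $(\beta,z)$ such that $z\in\mathcal Z$ obeys these fixings and $|\beta_j|\le Mz_j$ for all $j$. The node relaxation is
$$\Phi^\star_{\mathcal N}=\min_{(\beta,z)\in\mathcal D_{\mathcal N}}f(\beta)+R(\beta,z),\qquad R(\beta,z)=\lambda_2\sum_j\beta_j^2/z_j .$$
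Minimizing over $z$ gives the composite objective $\Phi_{\mathcal N}=f+G_{\mathcal N}$. Its dual is $\Psi_{\mathcal N}(\zeta)=-F^*(-\zeta)-G_{\mathcal N}^*(X^\top\zeta)$. With $\phi(a)=\max_{|u|\le M}(au-\lambda_2u^2)$, the conjugate formula of [1] reads
$$G^*_{\mathcal N}(a)=\sum_{j\in\mathcal J_1}\phi(a_j)+\operatorname{TopSum}_{k-|\mathcal J_1|}\big(\phi(a_j)\big)_{j\in\mathcal J_f},$$
where $\operatorname{TopSum}_r$ adds the $r$ largest entries.

Let $\ell$ be a convex combination of tangents of $f$ at points $\beta^t$, and let $\zeta$ be the same combination of the vectors $-\nabla F(X\beta^t)$. Convexity of $F^*$ and weak duality give
$$\min_{\mathcal D_{\mathcal N}}(\ell+R)\le\Psi_{\mathcal N}(\zeta)\le\Phi^\star_{\mathcal N}.\tag{2}$$
The left side is computed by one sort, and it remains a valid bound at every descendant.

**Assumption 2.1.** For all $\beta$ and $\beta+d$ in the domain of the root relaxation,
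$$f(\beta+d)\le f(\beta)+\nabla f(\beta)^\top d+\tfrac L2\|d\|_{(k)}^2 .$$

If $F$ is $L_F$-smooth, one may take $L=L_F\max_{|S|\le k}\|X_S\|_2^2$, because the unit ball of $\|\cdot\|_{(k)}$ is the convex hull of the $k$-sparse unit vectors.

### 2.3 Node Tests and Their Cost

Fix an incumbent value $U$ and a tolerance $\epsilon>0$, and put $\kappa=LM^2/\epsilon$. Following the termination rules of [1], a *node test* returns one of two answers:

- *branch*, with a point of $\mathcal D_{\mathcal N}$ whose objective is at most $U$;
- *prune*, with a vector $\zeta$ satisfying $\Psi_{\mathcal N}(\zeta)\ge U-\epsilon$.

The tested nodes form a tree with $N$ nodes and $B$ leaves. They are revealed one at a time, by a rule that may depend on everything computed so far. Children discarded without a test, as in diving or safe screening [18], are not counted. A node may therefore have a single tested child.

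The cost of a method is its number of calls to an oracle returning $f(\beta)$ and $\nabla f(\beta)$. For a GLM, each call uses one product with $X$ and one with $X^\top$.

## 3 An Amortized Algorithmic Framework

### 3.1 A Square-Root Law for FISTA

As long as FISTA [19] has not reached the incumbent value, it approaches every point with objective below $U-\epsilon$, including those that survive all later branching. Only the final iterate can overshoot, so we hand the preceding one to the child.

**Proposition 3.1.** *Let $\nabla f$ be $L_2$-Lipschitz in the Euclidean norm. Consider a branch of $h$ nodes whose last node satisfies $\Phi^\star_{\mathcal N}\le U-\epsilon$. At each node, run FISTA with step $1/L_2$ until it produces an iterate with $\Phi_{\mathcal N}\le U$. Start the root at $0$ and each child at the second-to-last iterate of its parent. Then the total number of iterations is at most*
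$$h+2\sqrt{hL_2kM^2/\epsilon}.$$

See Appendix A.1 for the proof. Removing the dependence on $h$ requires a geometry in which fixing a variable counts as progress.

### 3.2 Entropic Geometry

Append $k$ dummy features that do not affect $f$ and are never fixed. We may then impose $\mathbf 1^\top z=k$ without changing node values, the bounds in (2), or Assumption 2.1. As variables we take the scaled slacks of the big-$M$ constraints,
$$x_j^\pm=\tfrac12(z_j\pm\beta_j/M),\qquad\text{so that}\qquad z_j=x_j^++x_j^-,\quad\beta_j=M(x_j^+-x_j^-).$$
Let $\mathcal X=\{x\ge0:z\le\mathbf 1,\ \mathbf 1^\top z\le k\}$. Let $\mathcal P_{\mathcal N}\subseteq\mathcal X$ be the polytope defined by $\mathbf 1^\top z=k$ and the fixings of $\mathcal N$. We regard $f$, $R$ and $P=f+R$ as functions of $x$, and we set
$$D(x,y)=\sum_i\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big),\qquad\Lambda=k\ln(2+2p/k).$$
The *uniform point* has all entries equal to $k/(2p+2k)$.

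**Lemma 3.2.** *Let $x,y\in\mathcal X$.*

1. *$\|\beta(x)-\beta(y)\|_{(k)}^2\le4M^2D(x,y)$.*
2. *If $x\in\mathcal P_{\mathcal N}$ and $y$ is the uniform point, then $D(x,y)\le\Lambda$.*
3. *If $z_j(x)=0$ for all $j\in J$, then setting $y_j^\pm=0$ on $J$ lowers $D(x,y)$ by $\sum_{j\in J}z_j(y)$.*

A *run* at node $\mathcal N$ takes a parameter $\bar L\ge2LM^2$ and a point $x_0=v_0\in\mathcal X$. This point must be positive in every entry that is not identically zero on $\mathcal P_{\mathcal N}$, and the iterates inherit that property. With $a_t=t/(2\bar L)$ and $A_t=a_1+\dots+a_t$, the run computes
$$
\begin{aligned}
y_t&=(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t,\qquad \ell_t=\text{the tangent of }f\text{ at }y_t,\\
v_t&=\operatorname*{arg\,min}_{x\in\mathcal P_{\mathcal N}}\ a_t\big(\ell_t(x)+R(x)\big)+D(x,v_{t-1}),\\
x_t&=(A_{t-1}x_{t-1}+a_tv_t)/A_t .
\end{aligned}
$$
The subproblem is inexpensive. Substituting $x_j^\pm=z_j(1\pm u_j)/2$ turns its objective into $\sum_j\big(z_j\psi_j(u_j)+z_j\ln z_j\big)$ plus a constant, with each $\psi_j$ strictly convex. After these scalar functions are minimized in parallel, the free variables are $z_j=\min\{1,\rho e^{-\min\psi_j}\}$, and one sort determines $\rho$.

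The *weight* $W_t$ and the *model* $\hat\ell_t$ of a run are
$$W_t=\sum_{s\le t}\frac{a_sA_s}{A_t},\qquad\hat\ell_t=\frac1{W_t}\sum_{s\le t}\frac{a_s}{A_t}\sum_{r\le s}a_r\ell_r .$$
The model is a convex combination of tangents, so (2) applies to it.

**Lemma 3.3.** *We have $W_t\ge t(t+1)/(8\bar L)$. Suppose that $P\ge\mathrm{LB}$ on $\mathcal P_{\mathcal N}$ and that $P(x_s)>\mathrm{LB}+\vartheta$ for $1\le s<t$. Then every $x\in\mathcal P_{\mathcal N}$ satisfies*
$$D(x,x_t)\le D(x,x_0)+W_t\big(\hat\ell_t(x)+R(x)-\mathrm{LB}\big)-\vartheta(W_t-a_t).$$

Both lemmas are proved in Appendix A.2. The left side of Lemma 3.3 involves the primal iterate $x_t$ itself. The point that justifies a branching decision is thus also a good starting point for the next run.

### 3.3 Repairing a Solution without Gradients

**Lemma 3.4.** *Let $\hat x\in\mathcal P_{\mathcal N}$, and suppose that $P\ge\mathrm{LB}$ on $\mathcal P_{\mathcal N}$. Let $\mathcal N'$ arise from $\mathcal N$ by fixing the variables in $J\subseteq\mathcal J_f$ to zero, where $m=\sum_{j\in J}\hat z_j\le1/2$. Without an oracle call, one can compute $x'\in\mathcal P_{\mathcal N'}$ with*
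$$P(x')-\mathrm{LB}\le2\big(P(\hat x)-\mathrm{LB}\big)+4LM^2m^2 .$$

Appendix A.3 gives the proof. The repair rescales the surviving coordinates. Its cost is quadratic in the deleted mass $m$, while the progress in Lemma 3.2(3) is linear in $m$. This mismatch produces the exponent $3/4$.

### 3.4 The Algorithm and Its Total Cost

**Algorithm 1** (node tests along one branch).

1. *Initialization.* Let $\ell_0$ be the tangent of $f$ at $\beta=0$. While $\min_{\mathcal P_{\mathcal N}}(\ell_0+R)\le U-LkM^2/2$, answer *branch* with the minimizer. At the first node where this fails, set $\mathrm{LB}$ to this minimum and begin a stage.
2. *Beginning a stage.* Put $\delta=U-\mathrm{LB}$. If $\delta\le\epsilon$, answer *prune*. Otherwise set
$$\kappa_\delta=10+2LM^2/\delta,\qquad\bar L=\delta\kappa_\delta,\qquad\mu=1/(3\sqrt{\kappa_\delta}),$$
and start a run at the current node from the uniform point.
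3. *After each iteration.* Let $\bar\ell$ be the weighted average of the models of all runs in this stage, including the current one.
   - (a) If $\min_{\mathcal P_{\mathcal N}}(\bar\ell+R)\ge\mathrm{LB}+\delta/6$, replace $\mathrm{LB}$ by this minimum and begin a new stage.
   - (b) Otherwise, if $P(x_t)\le\mathrm{LB}+\delta/3$, end the run, store $\hat x=x_t$ and answer *branch*.
4. *At each later node.* Let $J$ be the set of variables fixed to zero since $\hat x$ was stored, and let $m=\sum_{j\in J}\hat z_j$. If $m\le\mu$ and no variable has been fixed to one since then, answer *branch* with the point of Lemma 3.4. Otherwise start a run from $\hat x$ with its entries on $J$ set to zero.

In a tree, the first tested child of a node continues its parent's execution. Any other child starts a new execution.

**Theorem 3.5.** *Let Assumption 2.1 hold and let $\kappa\ge\ln^2(ek)$. Algorithm 1 answers every node test correctly. On a branch with $h$ nodes, it makes at most*
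$$C\min\{\sqrt{h\Lambda\kappa},\ \Lambda\kappa^{3/4}\}$$
*oracle calls. On a tree with $N$ nodes and $B$ leaves, it makes at most*
$$C\min\{\sqrt{NB\Lambda\kappa},\ B\Lambda\kappa^{3/4}\}.$$

The proof is in Appendix A.4. Informally, a stage has an entropy budget $\Lambda$, and a run of length $t$ spends about $t^2/\kappa$ of it. A new run is needed only after mass $\kappa^{-1/2}$ has been deleted, which also spends budget. There are hence about $\Lambda\sqrt\kappa$ runs at most, and with that many runs their average length is $O(\kappa^{1/4})$.

## 4 A Matching Lower Bound

The lower bound applies even to methods that return no certificate. We only require that *branch* is answered when $\Phi^\star_{\mathcal N}<U-\epsilon$, and *prune* when $\Phi^\star_{\mathcal N}>U$. Oracle calls may be made anywhere in $\mathbb R^p$.

**Theorem 4.1.** *Let $k\ge2$, $B\ge1$ and $\lambda_2\ge0$, and put $\tau=\ln(Bk\kappa)$. Suppose that $\kappa\ge C$, $\kappa\ge C\tau^3$ and $N\ge CB\tau$. Consider any deterministic method that answers node tests correctly under Assumption 2.1. There are a loss in $p=O(Bk\kappa+k^2)$ variables, a value $U$, and a tree with $B$ leaves and at most $N$ nodes on which the method makes at least*
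$$c\,\tau^{-5/4}\min\{\sqrt{NBk\kappa},\ Bk\kappa^{3/4}\}$$
*oracle calls. Each edge of the tree fixes a single variable.*

We prove this in Appendix A.5. On these instances, the upper and lower bounds differ by a factor $O(\tau^{9/4})$. Table 1 summarizes the case of one branch.

**Table 1.** Oracle calls on a branch with $h$ nodes, omitting logarithmic factors.

| Method | Oracle calls |
|---|---|
| Accelerated method, each node solved separately | $h\sqrt{k\kappa}$ |
| Algorithm 1 | $\min\{\sqrt{hk\kappa},\,k\kappa^{3/4}\}$ |
| Lower bound | $\min\{\sqrt{hk\kappa},\,k\kappa^{3/4}\}$ |

For trees, the lower bound is $B$ times that for a branch with $N/B$ nodes. In particular, when almost every node has two tested children, warm starts save at most a polylogarithmic factor in the worst case.

## 5 Conclusion

Along a branch, the cost of the node tests grows like the square root of the depth and then levels off at $k\kappa^{3/4}$. Across branches, worst-case costs add. The provable benefit of warm starts therefore lies in dives and in chains whose siblings are removed by screening.

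Our bounds are worst-case and assume a fixed incumbent, and we report no experiments. On a fixed instance with very small $\epsilon$, a node-wise linear rate can be better. The lower bound treats the loss as a black box, so it leaves room for faster methods tailored to least squares or using randomization.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

Let $\bar\beta$ solve the last relaxation. Then $\Phi_{\mathcal N}(\bar\beta)\le U-\epsilon$ at every node of the branch, and $\|\bar\beta\|_2^2\le kM^2$.

The FISTA parameters satisfy $\theta_t^2=\sum_{s\le t}\theta_s$ and $\theta_t\ge(t+1)/2$. Put $v^t=\beta^{t-1}+\theta_t(\beta^t-\beta^{t-1})$, so that $\beta^t=\theta_t^{-2}\sum_{s\le t}\theta_sv^s$. We use the standard estimate
$$\frac{2\theta_t^2}{L_2}\big(\Phi_{\mathcal N}(\beta^t)-\Phi_{\mathcal N}(\bar\beta)\big)+\|v^t-\bar\beta\|_2^2\le\|\beta^0-\bar\beta\|_2^2 .$$
Its derivation in [19, Section 4] does not use optimality of the comparison point.

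If the first $t$ iterates have objective above $U$, convexity and $\sum_{s\le t}\theta_s^3\ge\theta_t^4/2$ give
$$\|\beta^t-\bar\beta\|_2^2\le\|\beta^0-\bar\beta\|_2^2-\frac{\epsilon t^2}{4L_2}.$$
Let node $i$ take $t_i+1$ iterations. Telescoping yields $\sum_it_i^2\le4L_2kM^2/\epsilon$, and Cauchy–Schwarz finishes the proof. ∎

### A.2 Proofs of Lemmas 3.2 and 3.3

*Lemma 3.2.* For $a,b\ge0$ we have $a\ln(a/b)-a+b\ge(a-b)^2/(2(a+b))$. Let $\bar z=(z(x)+z(y))/2$, which lies in $\mathcal Z$. By Cauchy–Schwarz,
$$\sum_j\frac{(\beta_j(x)-\beta_j(y))^2}{\bar z_j}\le2M^2\sum_{j,\pm}\frac{(x_j^\pm-y_j^\pm)^2}{x_j^\pm+y_j^\pm}\le4M^2D(x,y).$$
This proves part 1. Part 2 holds because both points have total mass $k$ and $x\le\mathbf 1$. Part 3 is immediate from the definition of $D$. ∎

*Lemma 3.3.* Since $2a_sA_s\ge A_s^2-A_{s-1}^2$, we have $W_t\ge A_t/2=t(t+1)/(8\bar L)$.

Note that $x_s-y_s=(a_s/A_s)(v_s-v_{s-1})$ and $2LM^2a_s^2\le A_s$. Assumption 2.1, Lemma 3.2(1) and convexity give
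$$A_sP(x_s)\le A_{s-1}P(x_{s-1})+a_s(\ell_s+R)(v_s)+D(v_s,v_{s-1}).$$
By the three-point inequality for Bregman proximal steps [20, Theorem 9.12], the last two terms are at most
$$a_s(\ell_s+R)(x)+D(x,v_{s-1})-D(x,v_s)$$
for every $x\in\mathcal P_{\mathcal N}$. Summing over iterations,
$$D(x,v_s)\le D(x,x_0)+\sum_{r\le s}a_r(\ell_r+R)(x)-A_sP(x_s).$$
Now $x_t=\sum_{s\le t}(a_s/A_t)v_s$, and $D(x,\cdot)$ is convex. Average the last inequality with the weights $a_s/A_t$. Using $P(x_s)>\mathrm{LB}+\vartheta$ for $s<t$ and $P(x_t)\ge\mathrm{LB}$ gives the claim. ∎

### A.3 Proof of Lemma 3.4

Let $r$ count the indices $j\notin J$ with $\hat z_j\ge1/2$. Then $\sum_{j\notin J}\min\{1,2\hat z_j\}\ge k$. This is clear if $r\ge k$, and otherwise the sum is at least $r+2(k-m-r)\ge k$.

Hence some $\rho\in[1,2]$ satisfies $\sum_{j\notin J}\min\{1,\rho\hat z_j\}=k$. Put $z'_j=\min\{1,\rho\hat z_j\}$ for $j\notin J$ and $z'_j=0$ for $j\in J$, and keep every ratio $\beta_j/z_j$ unchanged. This defines $x'\in\mathcal P_{\mathcal N'}$ with $\|\beta'-\hat\beta\|_1\le2Mm$.

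Consider the reflected point $x''=2\hat x-x'$. For $j\in J$ we have $z''_j=2\hat z_j\le1$. For $j\notin J$ we have $0\le z''_j\le\hat z_j$, and $z''_j=1$ on $\mathcal J_1$. The ratios and the total mass are unchanged, so $x''\in\mathcal P_{\mathcal N}$.

Because the ratios are constant, $R$ is affine on the segment from $x'$ to $x''$. Assumption 2.1 and (1) therefore give
$$P(x')+P(x'')-2P(\hat x)\le L\|\beta'-\hat\beta\|_{(k)}^2\le4LM^2m^2 .$$
The claim follows from $P(x'')\ge\mathrm{LB}$. ∎

### A.4 Proof of Theorem 3.5

*Correctness.* Every feasible $\beta$ has $\|\beta\|_{(k)}^2\le kM^2$, so the points returned in Step 1 have objective at most $U$. By (2), $\mathrm{LB}$ is always backed by a dual vector that is valid at the current node and its descendants. The points returned in Step 3(b) have objective below $U$. A repaired point has objective at most $\mathrm{LB}+2\delta/3+2\delta/9<U$.

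*One stage.* Consider any iteration at which the test in Step 3(a) fails. Suppose that the stage has so far used $\nu$ runs, of lengths $t_1,\dots,t_\nu$ and weights $W^{(1)},\dots,W^{(\nu)}$. Let $m_i$ be the mass set to zero before run $i$, with $m_1=0$.

Since the test fails, the current polytope contains a point $x$ with $(\bar\ell+R)(x)<\mathrm{LB}+\delta/6$. This point belongs to all earlier polytopes as well. Apply Lemma 3.3 with $\vartheta=\delta/3$ to each run, and link the runs by Lemma 3.2(2) and (3). As $D\ge0$, we obtain
$$\sum_im_i+\sum_i\Big(\frac\delta6W^{(i)}-\frac\delta3a_{t_i}\Big)\le\Lambda .$$
Since $\bar L=\delta\kappa_\delta$, the $i$th term of the second sum is at least
$$\frac{t_i^2-7t_i}{48\kappa_\delta}\ \ge\ \frac{t_i^2-49}{96\kappa_\delta}\ \ge\ \frac{t_i^2}{96\kappa_\delta}-\frac\mu2,$$
where the last step uses $\kappa_\delta\ge10$.

At most $k$ variables are fixed to one along a branch. Thus $m_i>\mu$ for all but at most $k+1$ runs, and
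$$\frac{\nu\mu}2+\frac1{96\kappa_\delta}\sum_it_i^2\le\Lambda+(k+1)\mu\le2\Lambda .$$
This gives $\nu\le12\Lambda\sqrt{\kappa_\delta}$ and $\sum_it_i^2\le192\Lambda\kappa_\delta$. Each node hosts at most one run per stage, so $\nu\le h$ as well. By Cauchy–Schwarz, the stage has at most
$$1+\sqrt{192\,\Lambda\kappa_\delta\min\{h,\,12\Lambda\sqrt{\kappa_\delta}\}}$$
iterations. Each iteration uses two oracle calls.

*All stages.* The first value of $\delta$ is below $LkM^2/2$. Each stage multiplies $\delta$ by at most $5/6$, and runs occur only while $\delta>\epsilon$. There are therefore $O(\ln(ek\kappa))=O(\sqrt\kappa)$ stages. Summing geometric series gives $\sum\kappa_\delta^{1/2}=O(\kappa^{1/2})$ and $\sum\kappa_\delta^{3/4}=O(\kappa^{3/4})$, which proves the bound for a branch.

*Trees.* The executions partition the tree into $B$ paths whose lengths sum to $N$. Add their costs and apply Cauchy–Schwarz. ∎

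### A.5 Proof of Theorem 4.1

**Parameters.** By rescaling, assume $M=1$. Set
$$b=\lfloor32\tau\rfloor+1,\qquad\eta=\sqrt{27\tau/\kappa},\qquad\gamma=32\eta,$$
$$H=\Big\lfloor\frac1b\min\Big\{\frac NB-2,\ \frac k{4\gamma}\Big\}\Big\rfloor,\qquad T=\Big\lfloor\frac1{4\gamma}\sqrt{\frac kH}\Big\rfloor,\qquad Q=BHT,$$
and let $\bar n=\max\{4Q,k^2\}$. For large $C$, the hypotheses give $\tau\ge2$, $\gamma\le1$, $H\ge1$, $T\ge1$ and $2Q\le e^\tau$. They also give
$$Q\ge\frac{B\sqrt{kH}}{8\gamma}\ge c\,\tau^{-5/4}\min\{\sqrt{NBk\kappa},\,Bk\kappa^{3/4}\}.$$
It suffices to force $Q$ oracle calls.

**The loss.** Take $X=I$. There are four groups of variables:

- pairs $\beta_{il+},\beta_{il-}$ for $i\in[H]$ and $l\in[b]$, collected in a vector $\xi$, with sums $s_{il}$ and differences $d_{il}=\beta_{il+}-\beta_{il-}$;
- two blocks of $\bar n$ variables, whose difference is $w\in\mathbb R^{\bar n}$;
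- $k$ filler variables;
- $B$ variables used only to separate the branches.

A *phase* is a pair $g=(r,i)\in[B]\times[H]$. It has a sign pattern $\sigma_g\in\{\pm1\}^b$ and vectors $\chi_{g1},\dots,\chi_{gT}\in[-1,1]^{\bar n}$, all chosen below. Put $y_{gt}=\chi_{gt}^\top w/\sqrt k$.

Let $\varphi(\xi,y)$ be the maximum of the *public pieces*
$$0,\qquad\gamma-s_{il},\qquad d_{il}-\gamma,\qquad-d_{il}-\gamma,$$
and the *hidden pieces*
$$\frac{\sigma_g^\top d_i}b-\frac\gamma2-\frac{y_{gt}}{\sqrt T}-\frac{\gamma t}{4T},\qquad g=(r,i),\ t\in[T].$$
Define
$$f_0(\beta)=\min_{v,v'}\Big\{\eta\,\varphi(\xi+v,y+v')+\tfrac12\|v\|_2^2+\tfrac12\|v'\|_\tau^2\Big\},\qquad f=\frac L{9\tau}f_0+\lambda_2(k-2\cdot\mathbf 1^\top\beta).$$

The function $\frac12\|\cdot\|_\tau^2$ is $(\tau-1)$-smooth in the $\ell_\tau$ norm [20, Example 5.11]. By (1), a change $\Delta$ in $\beta$ changes $y$ by at most $Q^{1/\tau}\|\Delta\|_{(k)}\le e\|\Delta\|_{(k)}$ in that norm. Hence $f_0$ is convex and smooth in $\|\cdot\|_{(k)}$, with constant $1+e^2(\tau-1)\le9\tau$. So $f$ satisfies Assumption 2.1. Moreover,
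$$f+R=\frac L{9\tau}f_0+\lambda_2\Big(\sum_j\frac{(\beta_j-z_j)^2}{z_j}+k-\mathbf 1^\top z\Big).\tag{3}$$
Set $U=2\epsilon$.

Every piece has a gradient of Euclidean norm at most $\sqrt2$ in $\xi$, and of $\ell_1$ norm at most $T^{-1/2}$ in $y$. The optimality conditions for $(v,v')$ therefore give
$$\|v\|_2\le\sqrt2\,\eta,\qquad\|v'\|_\infty\le\eta/\sqrt T .\tag{4}$$
Such a displacement changes each piece by at most $3\eta$. The bounds (4) also hold when some hidden pieces are omitted from $\varphi$.

**The tree.** Branch $r$ fixes the first $r-1$ separating variables to zero, one per edge, and then fixes the $r$th to one. These initial fixings are shared with the earlier branches. It then passes through the phases $(r,1),\dots,(r,H)$.

In phase $g=(r,i)$, for $l=1,\dots,b$, it fixes to zero the indicator of the variable in pair $(i,l)$ whose sign is opposite to $\sigma_{gl}$. The tree has $B$ leaves and $B(2+Hb)\le N$ nodes. The branches are processed in order. A phase ends when its last node is answered, and the next phase begins at once.

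**The adversary.** We simulate the method until it has made $Q$ calls.

At the start of phase $g=(r,i)$, choose $\sigma_g$ so that
$$\sigma_g^\top d\le\tfrac b4\|d\|_\infty\tag{5}$$
for the vector $d=d_i$ of every earlier query, and for $d=\sigma_{(r',i)}$ with $r'<r$. There are at most $2Q$ conditions. By Hoeffding's inequality, random signs violate each with probability at most $e^{-b/32}<e^{-\tau}$, so a choice exists.

At the $t$th query of the phase, for $t\le T$, choose $\chi_{gt}$ orthogonal to all earlier vectors $\chi$ and to the vectors $w$ of all queries so far, including the current one. These are at most $2Q$ homogeneous equations. A vertex of their solution set within $[-1,1]^{\bar n}$ has at least $\bar n-2Q$ entries equal to $\pm1$. We can therefore ensure $\|\chi_{gt}\|_2^2\ge\bar n/2$.

Each query is answered using only the public pieces and the hidden pieces chosen so far. When the simulation stops, the remaining data are chosen by the same rules.

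**Step 1: the answers are consistent.** Fix a query. We show that its answer is correct whenever the later patterns satisfy (5) for this query and the later vectors $\chi$ are orthogonal to its $w$. In that case, all omitted pieces have $y_{gt}=0$ at the query.

An omitted piece of a later phase is at most $\frac14\|d_i\|_\infty-\gamma/2$. The public maximum is at least
$$\max\{0,\|d_i\|_\infty-\gamma\}\ge\tfrac14(\|d_i\|_\infty-\gamma).$$
The margin is $\gamma/4=8\eta$, and the displacement (4) changes it by at most $6\eta$.

An omitted piece of the current phase lies at least $\gamma/(4T)=8\eta/T$ below the piece just chosen, which also has $y_{gt}=0$. The displacement changes this difference by at most $2\eta/T$. Step 3 shows that earlier phases have no omitted pieces.

All omitted pieces are thus strictly inactive at the minimizer $(v,v')$ of the truncated problem. By convexity, this point also solves the full problem. The entries of $v'$ belonging to omitted pieces vanish, so the value and the gradient of $f_0$ agree with the answer given.

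**Step 2: pruning is never allowed.** Complete the data by the rules above, and fix a branch $r$. Give the value $\gamma$ to the surviving variable of each pair, so that $s_{il}=\gamma$ and $d_i=\gamma\sigma_{(r,i)}$. Put
$$w=\frac{\gamma\sqrt{kT}}2\sum_{i\in[H]}\sum_{t\in[T]}\frac{\chi_{(r,i)t}}{\|\chi_{(r,i)t}\|_2^2},$$
and store its positive and negative parts in the two blocks. Orthogonality gives
$$\|w\|_1\le\sqrt{\bar n}\,\|w\|_2\le\gamma T\sqrt{kH/2}\le k/4,$$
and hence $\|w\|_\infty\le1$. The pairs carry mass $Hb\gamma\le k/4$.

Set the $r$th separating variable to one and the others to zero. Use the fillers to reach $\mathbf 1^\top\beta=k$ with $0\le\beta\le\mathbf 1$. With $z=\beta$, this point is feasible at every node from the root to leaf $r$.

At this point the public pieces are nonpositive. The hidden pieces of branch $r$ are negative because $y_{gt}=\gamma\sqrt T/2$. Those of other branches are negative by (5), since their $y_{gt}$ vanish. So $f_0=0$, and (3) gives $\Phi^\star_{\mathcal N}=0<U-\epsilon$ throughout the tree. The method must always answer *branch*.

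**Step 3: every phase takes $T$ calls.** Suppose that $g=(r,i)$ is the first phase to end after fewer than $T$ calls. Then $\chi_{gT}$ has not been chosen, and by Step 1 the choice $\chi_{gT}=0$ is consistent with all answers so far.

At the last node of the phase, every feasible point has $\sigma_{gl}d_{il}=s_{il}$ for all $l$. Let $\bar s$ be the mean of $s_{i1},\dots,s_{ib}$. The hidden piece $(g,T)$ then equals $\bar s-3\gamma/4$, and some public piece is at least $\gamma-\bar s$. Hence $\varphi\ge\gamma/8=4\eta$.

By (4), $f_0\ge\eta(4\eta-3\eta)=\eta^2$ at this node. Equation (3) now gives
$$\Phi^\star_{\mathcal N}\ge\frac{L\eta^2}{9\tau}=3\epsilon>U,$$
so the answer *branch* is wrong for this loss. This contradiction shows that each of the $BH$ phases takes at least $T$ calls, for a total of at least $Q$. ∎
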